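# Finite element stiffness matrices in fixed precision: Compensated rounding and high-order convergence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rounding a finite element (FE) stiffness matrix is generally expected to limit the attainable accuracy, so that the number of bits per entry must grow under mesh refinement. We show that a suitable choice of rounding removes this limit. We consider periodic Poisson problems with a smooth coefficient, discretized by degree-$p$ Lagrange elements on arbitrary quasi-uniform simplicial meshes in two or three dimensions. For every $\varepsilon>0$ we round all but a bounded number of entries to a precision $u$ independent of the mesh size $h$. For all sufficiently smooth loads, smooth functionals of the solution then converge at order $2p-\varepsilon$, against $2p$ in exact arithmetic. The rounding error is $O(uh^{k-\varepsilon})$ in $H^{1-k}$ for $0\le k\le 2p$, and the exponents $k$ cannot be improved. For Dirichlet problems with rough coefficients we give a randomized rounding of all entries under which the solution is exactly unbiased and converges in $L^2$. In both cases only the stored matrix is in low precision.

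## 1 Introduction

Matrix multiplication units read their operands in a low-precision format and accumulate in a higher one. Croci and Wells [10] analyzed FE kernels and assembly on such hardware. They showed that, with suitable precision choices, the only leading-order error in the assembled tensors comes from storage. They also noted that half precision may cap the accuracy of the FE method, and asked whether reduced precision can be reconciled with high accuracy. We study the accuracy side of this question: *can an FE method converge at its full order if its matrix is stored with a fixed number of bits per entry?*

Existing results suggest that it cannot. Entrywise perturbations of relative size $u$ can change the solution by $u\kappa(A)\sim uh^{-2}$ [4, 15]. Solvers that reach discretization accuracy therefore raise the precision with the refinement level [18, 22]. Bauer et al. [5] recently compressed the *solution* to $O(1)$ bits per unknown, but point out that fixed-precision storage of the system is in general insufficient. Habera et al. [16] estimate kernel errors a posteriori, and Croci and Giles [9] show that stochastic rounding limits error growth for the heat equation. None of these works gives a rounding error that tends to zero with $h$ at fixed precision.

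We treat the rounding errors as a microstructure that can be designed to be invisible to smooth data. Our contributions are the following.

- **Full order, up to $\varepsilon$, at fixed precision** (Theorem 4.7). Consider a periodic problem with a smooth coefficient, any degree $p$, and any quasi-uniform simplicial mesh. For $u$ below a threshold independent of $h$, we round all but $O(1)$ matrix entries to precision $u$, preserving symmetry and the FE sparsity pattern. For every load $f$, the exact and perturbed FE solutions then satisfy
$$\|\hat w_h-w_h\|_{H^{1-k}}\lesssim u\,h^{k-\varepsilon}\|f\|_{H^{k-1}},\qquad k=0,\dots,2p .$$
The remaining entries need $O(\log(1/h))$ bits *in total*. If they too are rounded to precision $u$, the order in $H^{1-2p}$ is $\min(2p,d)-\varepsilon$.

- **Recovery and optimality** (Corollary 4.8, Theorem 4.9). For smooth $f$, a low-pass filter of $\hat w_h$ converges at order $2p-2\varepsilon$ in any prescribed Sobolev norm. Without filtering, there are meshes on which every rounding of this type has an $H^{1-k}$ error of at least $cuh^k$. In particular, unfiltered convergence in the energy norm is impossible in general.

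- **Rough coefficients and boundaries** (Theorem 5.1). Under an explicit condition on the precision, a randomized rounding of all entries gives an exactly unbiased solution that converges in $L^2$ at a positive rate.

Passing a quantization error on to values not yet quantized is the principle of error diffusion [14] and sigma-delta modulation [11]. There the output depends linearly on the errors. Here it depends on an inverse matrix, and cancelling the first-order terms alone leaves an $O(u^2)$ effect that need not decay. We therefore cancel the exact nonlinear response of each block of entries, in the spirit of near-cloaking constructions [1]. The analysis uses corrected polynomials as in large-scale regularity theory [2, 3], and weighted estimates modelled on those of Kondrat'ev [17] and Schatz [20].

Our results concern the stored matrix. The rounding is computed in high precision, and the load and solution vectors are not rounded. We do not claim a faster assembly algorithm, and we have not quantified the precision threshold of Theorem 4.7.

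Section 2 collects standard tools. Section 3 describes the rounding algorithm and Section 4 analyzes it. Section 5 presents the randomized variant and Section 6 concludes. The main weighted estimate is proved in Appendix A.

## 2 Background

### 2.1 Notation

- **Constants.** We write $a\lesssim b$ if $a\le cb$. The constant may depend on $d$, $p$, the coefficient, the mesh regularity and the exponents involved, but never on $h$ or $u$.

- **Domain and mesh.** Except in Section 5, $\Omega=(\mathbb R/\mathbb Z)^d$ with $d\in\{2,3\}$. The mesh is conforming and simplicial. Each cell $K$ has diameter at most $h\le1$ and contains a ball of radius $ch$. The continuous degree-$p$ Lagrange space is $V_h$, with the standard nodal basis $\{\phi_i\}$. We identify its elements with their nodal vectors.

- **Forms.** We set $a(v,v')=\int z\nabla v\cdot\nabla v'$, with $z\in C^\infty(\Omega)$ positive. Loads have mean zero. Solutions are taken modulo constants, and we use the mean-zero representative in Sobolev norms. The solution of $a(w,\cdot)=(f,\cdot)$ has FE approximation $w_h=\mathcal Rw$, where $\mathcal R$ is the Ritz projection.

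- **Norms, cubes and cutoffs.** $\|\cdot\|_Q$ is the $L^2(Q)$ norm and $\|\cdot\|$ is the global one. $Q_D$ is the set of points within $\ell^\infty$ distance $D$ of the origin. The smooth cutoff $\zeta_D$ equals $1$ on $Q_D$, is supported in $Q_{2D}$, and satisfies $|\nabla^j\zeta_D|\lesssim D^{-j}$.

- **Polynomials.** $\mathbb P_k$ denotes the polynomials of degree at most $k$ that vanish at the origin, so $\mathbb P_0=\{0\}$. We identify them with polynomials modulo constants, and write $|\pi|$ for the norm of the coefficient vector.

### 2.2 Background on finite element estimates

**a) Quasi-interpolation.** The Scott–Zhang operator $J$ [21] is a local projection onto $V_h$. If $K^*$ is the union of the cells touching $K$, then
$$\|\nabla(\varphi-J\varphi)\|_K\lesssim h^{j-1}\|\nabla^j\varphi\|_{K^*},\qquad 1\le j\le p+1. \tag{2.1}$$

**b) Interior regularity.** If $\nabla\cdot(z\nabla\varphi)=0$ in $Q_D$, then
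$$\sup_{Q_{D/2}}|\nabla^j\varphi|\lesssim D^{1-j-d/2}\|\nabla\varphi\|_{Q_D},\qquad j\ge1. \tag{2.2}$$

**c) Discrete Caccioppoli inequality** [12, 19]. Let $v\in V_h$ satisfy $a(v,v')=0$ for all $v'\in V_h$ supported in $Q_{D_2}$. If $D_2-D_1$ exceeds a fixed multiple of $h$, then for every constant $\bar v$,
$$\|\nabla v\|_{Q_{D_1}}\lesssim (D_2-D_1)^{-1}\|v-\bar v\|_{Q_{D_2}}. \tag{2.3}$$

**d) Regularity and discretization error** [8]. We have $\|w\|_{H^{k+1}}\lesssim\|f\|_{H^{k-1}}$ and
$$\|w-w_h\|_{H^{1-p}}\lesssim h^{2p}\|f\|_{H^{p-1}}. \tag{2.4}$$

## 3 Assembly and the rounding algorithm

### 3.1 Weights and storage

A *pair* $e=\{i,j\}$ consists of two distinct nodes of a common cell. Set $\boldsymbol b_e^Tv=v_i-v_j$ and $\omega_e=-a(\phi_i,\phi_j)$. The stiffness matrix has zero row sums, so
$$A=\sum_e\omega_e\boldsymbol b_e\boldsymbol b_e^T,\qquad |\omega_e|\lesssim h^{d-2}. \tag{3.1}$$
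The *weights* $\omega_e$ may have either sign. We round them to the grid of spacing $\Delta=uh^{d-2}$, so that $u$ plays the role of the unit roundoff.

**Definition 3.1.** A *$(C,u)$-rounding* of $A$ is a matrix $\hat A=\sum_e\hat\omega_e\boldsymbol b_e\boldsymbol b_e^T$ with $|\hat\omega_e-\omega_e|\le C\Delta$ for all $e$, and $\hat\omega_e\in\Delta\mathbb Z$ for all but at most $C$ *exceptional* pairs. We write $\hat w_h$ for the FE solution computed with $\hat A$ in place of $A$.

If $e$ lies in $K$, then $h^{d-2}(\boldsymbol b_e^Tv)^2\lesssim\|\nabla v\|_K^2$. Hence, for small $u$ and with constants depending on $C$,
$$|v^T(\hat A-A)v'|\lesssim u\|\nabla v\|\|\nabla v'\|,\qquad \|\hat w_h-w_h\|_{H^1}\lesssim u\|f\|_{H^{-1}}. \tag{3.2}$$

**Remark 3.1.** All but $O(1)$ entries of $\hat A$, diagonal included, are $\Delta$ times an integer of modulus $O(1/u)$. If $\Delta$ is a power of two and range effects are ignored, they are floating-point numbers with $\log_2(1/u)+O(1)$ significant bits. Rounding the exceptional weights to accuracy $\Delta h^{2p}$ changes the solution by $O(uh^{2p})$ in $H^1$, as in (3.2). They therefore need $O(\log(1/h))$ additional bits altogether.

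### 3.2 Compensated rounding

Fix a constant $L\ge8$, to be chosen in Lemma 4.3. Partition $\Omega$ into equal cubic *blocks* $\Omega_1,\dots,\Omega_n$ of side between $Lh$ and $2Lh$, numbered so that consecutive blocks share a face. Assign each pair to the block containing its midpoint.

Let $x_j$ be the centre of $\Omega_j$. For $1\le|\alpha|\le2p$, let $\boldsymbol f^j_\alpha$ be the load vector of the manufactured solution $\zeta_{1/8}(x-x_j)(x-x_j)^\alpha$. Define
$$\mathcal I=\{(\alpha,\beta):\ |\alpha|,|\beta|\ge1,\ |\alpha|+|\beta|\le2p+1\}.$$

**Algorithm 1. Compensated rounding.** Start from $B=A$. For $j=2,\dots,n$:

1. Record the numbers $(\boldsymbol f^j_\alpha)^TB^{-1}\boldsymbol f^j_\beta$ for $(\alpha,\beta)\in\mathcal I$.
2. Round the current weights of $\Omega_{j-1}$ to the nearest multiples of $\Delta$.
3. Change the weights of $\Omega_j$ by $O(\Delta)$ so that the recorded numbers are restored exactly.

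Return $\hat A=B$.

Only the weights of $\Omega_n$ are exceptional. Each iteration involves a bounded number of linear solves and one nonlinear system of bounded size, which we assume are solved exactly. Lemma 4.6 shows that Step 3 is always possible.

## 4 Rounding error analysis

We study, in turn, FE approximations of polynomials (Section 4.1), the outputs that one block can control (Section 4.2), the local regularity of solutions for partly rounded matrices (Section 4.3), and the accumulated error (Section 4.4). Section 4.5 proves optimality.

In Sections 4.1–4.4 and Appendix A we work in the variable $y=(x-x_0)/h$, for an arbitrary centre $x_0$. The torus then has side $\Lambda=1/h$, cells have diameter at most $1$, and $|\nabla^jz|\lesssim\Lambda^{-j}$. The form $a$ and the matrices are multiplied by $h^{2-d}$, so the grid spacing becomes $u$. Estimates (2.1)–(2.3) hold with $h$ replaced by $1$. Norms $\|\cdot\|_{H^s}$ always refer to the original variable.

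We fix $\varepsilon\in(0,1/2)$ and take $h$ small. All constants are independent of $x_0$.

### 4.1 Weighted estimates and discrete polynomials

For $r>-d/2$ we measure the growth of a field $F$ away from the centre by
$$N_D(F)=D^{-d/2}\|F\|_{Q_D},\qquad [F]_r=\sup_{D\ge1}D^{-r}N_D(F).$$
This norm is nonincreasing in $r$, and $[F]_r\le\|F\|$. Let $\Gamma F\in V_h$ solve $a(\Gamma F,v)=(F,\nabla v)$ for all $v\in V_h$. With $\chi=\zeta_{\Lambda/8}$, define the *discrete polynomials*
$$\Phi\pi=\mathcal R(\chi\pi),\qquad\pi\in\mathbb P_k .$$

**Lemma 4.1.** *Let $r>-d/2$ with $2r\notin\mathbb Z$, and let $k=\max(0,\lceil r\rceil)$.*

*(a) For every $F\in L^2$ there is $\pi\in\mathbb P_k$ with $[\nabla(\Gamma F-\Phi\pi)]_r\lesssim[F]_r$.*

*(b) If $r<p$, then $[\nabla\mathcal R\psi]_r\lesssim[\nabla\psi]_r$ for all $\psi\in H^1$.*

*Proof.* See Appendix A. ∎

**Lemma 4.2.** *For $1\le|\alpha|\le2p$ we have $[\nabla\Phi y^\alpha]_{|\alpha|-\varepsilon}\lesssim1$. Moreover, if $\pi\in\mathbb P_{2p}$ and $y_0\in K\cap Q_{\Lambda/32}$, then*
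$$\|\nabla(\Phi\pi-\pi)\|_K\lesssim\sum_{j=p+1}^{2p}|\nabla^j\pi(y_0)|+h^{1-\varepsilon}|\pi|. \tag{4.1}$$

*Proof.* Let $\psi=\chi\pi-J(\chi\pi)$, so that $\Phi\pi-\chi\pi=\mathcal R\psi-\psi$.

First take $\pi=y^\alpha$ with $|\alpha|=k$, and set $s=\min(k,p)-\varepsilon$. Since $k\le2p$,
$$|\nabla^{p+1}(\chi\pi)|\lesssim(1+|y|)^{\max(k-p-1,0)}\le(1+|y|)^s .$$
By (2.1) and Lemma 4.1(b), $[\nabla(\mathcal R\psi-\psi)]_s\lesssim1$. Together with $|\nabla(\chi\pi)|\lesssim(1+|y|)^{k-1}$, this gives the first claim.

For (4.1) we apply Lemma 4.1(b) with $r=p-\varepsilon$ and the norm centred at $y_0$. Taylor expansion gives
$$|\chi\nabla^{p+1}\pi(y)|\lesssim(1+|y-y_0|)^{p-1}\sum_{j>p}|\nabla^j\pi(y_0)|.$$
The other terms of $\nabla^{p+1}(\chi\pi)$ contain a derivative of $\chi$. They have size $O(\Lambda^{p-1}|\pi|)$ and are supported at distance $\gtrsim\Lambda$ from $y_0$. They therefore contribute $O(\Lambda^{\varepsilon-1}|\pi|)$ to $[\nabla\psi]_{p-\varepsilon}$. ∎

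### 4.2 Controllability of a block

A single cell only sees polynomials of degree $p$. A large block nevertheless controls all interactions of total degree up to $2p+1$. This is the origin of the order $2p$.

**Lemma 4.3.** *There are $L$ and $h_0$ such that the following holds for $h\le h_0$ and a block $Q$ centred at the origin.*

*(a) $|\pi|\lesssim\|\nabla\Phi\pi\|_Q$ for all $\pi\in\mathbb P_{2p}$.*

*(b) The map*
$$\boldsymbol\xi\mapsto\Big(\sum_{e\text{ in }Q}\xi_e\,(\boldsymbol b_e^T\Phi y^\alpha)(\boldsymbol b_e^T\Phi y^\beta)\Big)_{(\alpha,\beta)\in\mathcal I} \tag{4.2}$$
*is onto the symmetric arrays indexed by $\mathcal I$, and has a right inverse of norm $O(1)$.*

*Proof.* In this proof $c$ and $c_1$ are independent of $L$, while $C_L$ may depend on it. Let $Q'$ be the concentric cube of half the side. Every cell meeting $Q'$ lies inside $Q$.

(a) Let $M=\max_{Q'}|\nabla\pi|$ be attained at $y_0\in K$. Then $|\pi|\le cM$, and Markov's inequality gives $|\nabla^j\pi(y_0)|\le cM/L$ for $j\ge2$. By (4.1),
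$$\|\nabla\Phi\pi\|_K\ge(c_1-c/L-ch^{1-\varepsilon})M,$$
which suffices for large $L$ and small $h$.

(b) We bound the adjoint of (4.2) from below. Identify a symmetric array $(p_{\alpha\beta})$ with the polynomial $P(y,y')=\sum p_{\alpha\beta}\,y^\alpha y'^\beta$, taken modulo functions of $y$ alone and of $y'$ alone. Let $\Phi_K\pi\in\mathbb P_p$ be the restriction of $\Phi\pi$ to $K$, modulo constants.

For a pair $e$ in $K$, the $e$-component of the adjoint is $(\boldsymbol b_e\otimes\boldsymbol b_e)(\Phi_K\otimes\Phi_K)P$. The forms $\boldsymbol b_e\otimes\boldsymbol b_e$ with $e$ in $K$ are a basis of the symmetric forms on $\mathbb P_p$. By shape regularity this basis is uniformly well conditioned in coordinates centred in $K$. It is thus enough to find $K\subset Q$ with $|(\Phi_K\otimes\Phi_K)P|\gtrsim|P|$ in such coordinates.

*Choice of the cell.* After subtracting $\frac12(P(y,y)+P(y',y'))$, we can represent $P$ as $q(s,t)$ with $s=(y+y')/2$ and $t=y-y'$. Here $q(s,0)=0$ and $q$ is even in $t$. Its degree in $t$ is therefore at most $2p$.

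Let $M=\max_{s\in Q'}|q(s,\cdot)|$ be attained at $y_0\in K$, and set $q_0=q(y_0,\cdot)$. Then $|P|\le cM$. From now on we use monomials centred at $y_0$. By Markov's inequality in $s$, the coefficients of $P$ differ from those of $q_0(y-y')$ by at most $cM/L$.

By (4.1), $\Phi_K$ is within $C_Lh^{1-\varepsilon}$ of a map $\Pi:\mathbb P_{2p}\to\mathbb P_p$ that is the identity on $\mathbb P_p$. For small $h$, its norm is at most $c$.

*A triangular system.* Write $q_0=\sum_{i=1}^pq_{2i}$, with $q_{2i}$ homogeneous of degree $2i$. For $1\le j\le p$, consider the component of bidegree $(j,j)$ of $(\Pi\otimes\Pi)\,q_0(y-y')$. The map $\Pi\otimes\Pi$ either fixes a monomial or strictly lowers its total degree. Consequently:

- the terms $q_{2i}$ with $i<j$ do not contribute;
- the terms with $i>j$ contribute at most $c|q_{2i}|$;
- the term $q_{2j}$ contributes exactly the $(j,j)$ component of $q_{2j}(y-y')$.

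The last component determines $q_{2j}$, since its value at $y'=-y$ is $\binom{2j}{j}q_{2j}(y)$. Back substitution from $j=p$ gives $|(\Pi\otimes\Pi)\,q_0(y-y')|\ge c_1|q_0|=c_1M$. Hence
$$|(\Phi_K\otimes\Phi_K)P|\ge(c_1-c/L-C_Lh^{1-\varepsilon})M .$$
We choose $L$ large and then $h_0$ small. ∎

From now on $L$ is fixed, and constants may depend on it.

### 4.3 Local regularity for perturbed matrices

Call a matrix $B=\sum_e\omega'_e\boldsymbol b_e\boldsymbol b_e^T$ *$\eta$-admissible* if $|\omega'_e-\omega_e|\le\eta$ for all $e$. For small $\eta$, the operator $T_B=B^{-1}A$ maps each exact FE solution to the perturbed one. Define the nested spaces of *corrected polynomials* and the local approximation errors of a function $w$ by
$$W_k=T_B\Phi\,\mathbb P_k,\qquad m_k(w)=\min_{\pi\in\mathbb P_k}[\nabla(w-\chi\pi)]_{k-\varepsilon},\qquad 0\le k\le2p .$$

Perturbed solutions are not smooth. The next lemma shows that near the centre they are still close to $W_k$, *whatever the perturbation*. Because of this, the analysis of a step of Algorithm 1 needs no information about earlier steps beyond their size.

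**Lemma 4.4.** *There is $\eta_0>0$ such that the following holds for every $\eta$-admissible $B$ with $\eta\le\eta_0$.*

*(a) There are $\Psi_\alpha$, $1\le|\alpha|\le2p$, with $\|\nabla(\Psi_\alpha-\Phi y^\alpha)\|_{Q_{4L}}\lesssim\eta$, such that $\{\Psi_\alpha\}_{|\alpha|\le k}$ is a basis of $W_k$ for each $k$.*

*(b) For $w\in H^1$ and $0\le k\le2p$ there is $s_k\in W_k$ with $\|\nabla(T_B\mathcal Rw-s_k)\|_{Q_{4L}}\lesssim m_k(w)$.*

*Proof.* Fix $k$, and set $r=k-\varepsilon$ and $U_k=\Phi\,\mathbb P_k$. Assign each pair to a cell containing it. For $v\in V_h$, Riesz representation on each cell gives a field $F_v$ with
$$v^T(B-A)v'=(F_v,\nabla v')\quad\text{for all }v'\in V_h,\qquad\|F_v\|_K\lesssim\eta\|\nabla v\|_K .$$
Thus $T_B^{-1}v=v+\Gamma F_v$ and $[F_v]_r\lesssim\eta[\nabla v]_r$.

Given $v_0\in V_h$, Lemma 4.1(a) lets us choose successively
$$v_{i+1}\in-\Gamma F_{v_i}+U_k\qquad\text{with}\qquad[\nabla v_{i+1}]_r\lesssim\eta[\nabla v_i]_r .$$
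For small $\eta$ the series $\tilde v=\sum_{i\ge0}v_i$ converges. Since $T_B^{-1}v_i\in v_i-v_{i+1}+U_k$ and $U_k$ is closed, we have $T_B^{-1}\tilde v\in v_0+U_k$. Therefore
$$\tilde v\in T_Bv_0+W_k,\qquad[\nabla(\tilde v-v_0)]_r\lesssim\eta[\nabla v_0]_r . \tag{4.3}$$

(a) Take $k=|\alpha|$, $v_0=\Phi y^\alpha$ and $\Psi_\alpha=\tilde v\in W_k$. The bound follows from (4.3) and Lemma 4.2. By Lemma 4.3(a), the $\Psi_\alpha$ are linearly independent for small $\eta$. Since $\dim W_k\le\dim\mathbb P_k$, they form the required bases.

(b) Let $\pi$ attain $m_k(w)$. Then $\mathcal Rw-\Phi\pi=\Gamma(z\nabla(w-\chi\pi))$. By Lemma 4.1(a), some $v_0\in\mathcal Rw+U_k$ satisfies $[\nabla v_0]_r\lesssim m_k(w)$. By (4.3), $s_k=T_B\mathcal Rw-\tilde v$ has the stated properties. ∎

The quantities $m_k$ do not depend on $B$. We write $m_k^j$ for $m_k$ centred at $x_j$.

**Lemma 4.5.** *For $0\le k\le2p$,*
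$$\Big(\sum_{j=1}^nm_k^j(w)^2\Big)^{1/2}\lesssim h^{k-2\varepsilon}\,h^{1-d/2}\|w\|_{H^{k+1}} .$$

*Proof.* Let $M=\sum_DN_D(\nabla^{k+1}w)$, where the sum runs over dyadic $1\le D\le\Lambda$. We claim that
$$m_k(w)\lesssim\Lambda^\varepsilon M+\Lambda^{\varepsilon-k-d/2}\|\nabla w\|. \tag{4.4}$$
For $k=0$ this is immediate, so let $k\ge1$.

For dyadic $D\le\Lambda/8$, the Bramble–Hilbert lemma gives $\pi_D\in\mathbb P_k$ with $N_D(\nabla(w-\pi_D))\lesssim D^kM$. The polynomial $\nabla(\pi_{2D}-\pi_D)$ has degree at most $k-1$, so for $D'\ge D$ its $N_{D'}$ norm is $O(D\,D'^{\,k-1}M)$. Telescoping gives
$$N_{D'}(\nabla(w-\pi_1))\lesssim D'^{\,k}M\qquad\text{for }1\le D'\le\Lambda/16 .$$
For larger $D'$ we use
$$\|\nabla(\chi\pi_1)\|\lesssim\|\nabla\pi_1\|_{Q_{\Lambda/16}}\lesssim\|\nabla w\|+\Lambda^{k+d/2}M .$$
This proves (4.4).

Each point lies in $O(D^d)$ of the cubes $Q_D$ centred at the $x_j$. The $\ell^2$ norm of $M$ over the centres is therefore $O(\log\Lambda\,\|\nabla^{k+1}w\|)$. The result follows from $n\lesssim\Lambda^d$ and $\|\nabla^iw\|\lesssim h^{i-d/2}\|w\|_{H^i}$. ∎

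### 4.4 Global error bounds

Consider iteration $j$ of Algorithm 1, with centre $x_j$ and starting matrix $B$. Let $Z$ be the matrix whose columns are the $\boldsymbol b_e$ of $\Omega_{j-1}$ and $\Omega_j$. It has a bounded number of columns, and $|Z^Tv|\lesssim\|\nabla v\|_{Q_{4L}}$.

The updated matrix is $B'=B+ZXZ^T$ with $X=\operatorname{diag}(\boldsymbol\xi^0,\boldsymbol\xi)$. Here $\boldsymbol\xi^0$ holds the rounding errors of Step 2, of modulus at most $u/2$, and $\boldsymbol\xi$ is the correction of Step 3. By the Woodbury formula,
$$B'^{-1}=B^{-1}-B^{-1}ZSZ^TB^{-1},\qquad S=X(I+Z^TB^{-1}ZX)^{-1}=S^T. \tag{4.5}$$
Up to a scalar factor, $B^{-1}\boldsymbol f^j_\alpha=T_B\Phi y^\alpha$. The requirement of Step 3 is therefore equivalent to
$$(Z^Tv)^TS\,(Z^Tv')=0\qquad\text{for all }v\in W_k,\ v'\in W_l,\ k+l\le2p+1. \tag{4.6}$$

**Lemma 4.6.** *There are $\eta_1,u_1,C_1>0$ such that, if $B$ is $\eta_1$-admissible and $u\le u_1$, then (4.6) has a solution with $|\boldsymbol\xi|\le C_1u$. For any such solution, $\|S\|_2\lesssim u$.*

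*Proof.* For symmetric $Y$, let $\mathcal L(Y)=\big((Z^T\Psi_\alpha)^TYZ^T\Psi_\beta\big)_{(\alpha,\beta)\in\mathcal I}$. By Lemma 4.4(a), condition (4.6) reads $\mathcal L(S)=0$.

The map $\boldsymbol\xi\mapsto\mathcal L(\operatorname{diag}(0,\boldsymbol\xi))$ is within $O(\eta_1)$ of (4.2). For small $\eta_1$ it therefore has a right inverse $\mathcal M$ of norm $O(1)$. It suffices to solve
$$\boldsymbol\xi=-\mathcal M\,\mathcal L\big(\operatorname{diag}(\boldsymbol\xi^0,0)+S-X\big).$$
Since $\|Z^TB^{-1}Z\|_2\lesssim1$, the remainder $S-X$ is $O(\|X\|_2^2)$ and has derivative $O(\|X\|_2)$. For large $C_1$ and then small $u_1$, the right-hand side is a contraction of the ball $|\boldsymbol\xi|\le C_1u$. The bound on $S$ follows from (4.5). ∎

We can now prove the main result.

**Theorem 4.7.** *Consider the periodic problem of Section 2.1, with $d\in\{2,3\}$, $p\ge1$ and smooth positive $z$, and let $\varepsilon>0$. There are $C,u_0>0$, depending only on $d,p,z,\varepsilon$ and the mesh regularity, with the following property. For every mesh and every $0<u\le u_0$ there is a $(C,u)$-rounding $\hat A$ such that, for all mean-zero $f$,*
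$$\|\hat w_h-w_h\|_{H^{1-k}}\le C\,u\,h^{k-\varepsilon}\|f\|_{H^{k-1}},\qquad k=0,\dots,2p. \tag{4.7}$$
*For $h\le h_0$ it is produced by Algorithm 1. If the exceptional weights are also rounded to the nearest multiples of $\Delta$, then*
$$\|\hat w_h-w_h\|_{H^{1-2p}}\le C\,u\,h^{\min(2p,d)-\varepsilon}\|f\|_{H^{2p-1}}. \tag{4.8}$$

*Proof.* If $h>h_0$, the number of pairs is bounded. We then take $\hat A=A$, and (4.8) follows from (3.2). Now let $h\le h_0$. It is enough to prove the bounds with $4\varepsilon$ in place of $\varepsilon$.

*The algorithm is well defined.* Each weight is corrected at most once and rounded at most once. Take $u_0\le u_1$ with $(C_1+\frac12)u_0\le\eta_1$. By induction, all intermediate matrices are $\eta_1$-admissible, so Lemma 4.6 applies at every iteration.

*The error of one iteration.* Let $w$ and $w'$ solve the continuous problem with loads $f$ and $g$. At iteration $j$, set $v=T_B\mathcal Rw$ and $v'=T_B\mathcal Rw'$. By (4.5), the iteration changes $a(\mathcal Rw',T_B\mathcal Rw)$ by
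$$\delta_j=-(Z^Tv)^TS\,(Z^Tv').$$
With the approximations $s_k$ of Lemma 4.4(b), where $s_0=0$, write
$$v=\sum_{k=0}^{2p}v_k,\qquad v_k=s_{k+1}-s_k\in W_{k+1}\ \ (k<2p),\qquad v_{2p}=v-s_{2p}.$$
Then $|Z^Tv_k|\lesssim\mu_k^j(w)$, where $\mu^j_k=m_k^j+m_{k+1}^j$ for $k<2p$ and $\mu^j_{2p}=m^j_{2p}$. Decompose $v'$ in the same way. By (4.6), the terms $(v_k,v'_l)$ with $k+l\le2p-1$ vanish. Hence
$$|\delta_j|\lesssim u\sum_{k+l\ge2p}\mu_k^j(w)\,\mu_l^j(w').$$

*Summation.* Undoing the scaling gives $(g,\hat w_h-w_h)=h^{d-2}\sum_j\delta_j$. By the Cauchy–Schwarz inequality and Lemma 4.5,
$$|(g,\hat w_h-w_h)|\lesssim u\,h^{2p-4\varepsilon}\|w\|_{H^{2p+1}}\|w'\|_{H^{2p+1}}\lesssim u\,h^{2p-4\varepsilon}\|f\|_{H^{2p-1}}\|g\|_{H^{2p-1}} .$$
This is the case $k=2p$ of (4.7), and the case $k=0$ is (3.2). The map $f\mapsto\hat w_h-w_h$ is linear, so the other cases follow by interpolation.

*The last block.* Rounding $\Omega_n$ without compensation adds a term of size at most $ch^{d-2}u\,m_0^n(w)\,m_0^n(w')$. Since $d\le3$, we have $m_0^n(w)\lesssim h^{1-\varepsilon}\|\nabla_xw\|_{L^\infty}\lesssim h^{1-\varepsilon}\|w\|_{H^3}$. The added term is thus $O(uh^{d-2\varepsilon})$, which gives (4.8). ∎

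As in Bramble–Schatz post-processing [6], accuracy in a negative norm yields accuracy in strong norms after smoothing.

**Corollary 4.8.** *For the rounding in (4.7),*
$$\|w-\hat w_h\|_{H^{1-2p}}\lesssim(h^{2p}+uh^{2p-\varepsilon})\|f\|_{H^{2p-1}} .$$
*Let $f\in C^\infty$ and $m\ge0$. Let $\mathcal F$ be the Fourier truncation to frequencies at most $h^{-\varepsilon/(m+2p-1)}$. Then $\|w-\mathcal F\hat w_h\|_{H^m}=O(h^{2p-2\varepsilon})$.*

*Proof.* The first bound follows from (2.4) and (4.7). For the second, $\mathcal F$ has norm $O(h^{-\varepsilon})$ from $H^{1-2p}$ to $H^m$, and $\|w-\mathcal Fw\|_{H^m}$ decays faster than any power of $h$. ∎

### 4.5 Optimality

We return to the original variables.

**Theorem 4.9.** *Let $z\equiv1$, $p\ge1$ and $C\ge1$. There are $c>0$ and a smooth load $f$ with the following property. For every sufficiently small $u$, there is a uniformly regular family of meshes with $h\to0$ on which every $(C,u)$-rounding satisfies*
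$$\|\hat w_h-w_h\|_{H^{1-k}}\ge c\,u\,h^k,\qquad k=0,\dots,2p .$$

*Proof.* Take a tensor grid whose $x_1$-spacings alternate between $h_\pm=\ell(1\pm\tau)$, with $0<\tau\le\frac12$, and whose other spacings equal $\ell$. Split the boxes into Kuhn simplices and set $h=3\ell$.

Consider a node $i$ on a grid plane $x_1=\text{const}$ that has spacing $h_+$ on its right. The integrals of the basis functions over this plane sum to its area. Hence some translation class of such nodes has $\int_{\rm plane}\phi_i=\sigma\ell^{d-1}$, with $\sigma>0$ independent of $\ell$ and $\tau$. We take $i$ in this class.

A neighbour $j$ to the right or left of the plane is at distance $n_jh_\pm/p$ from it, with $n_j\in\{1,\dots,p\}$. For a matrix $Y$, let $M_\pm(Y)=\sum_jY_{ij}n_j$, summed over the neighbours on that side. Testing $\phi_i$ against the distance to the plane on one side gives $M_\pm(A)=-p\sigma\ell^{d-1}/h_\pm$. We choose $\tau$, which is then of order $u$, so that
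$$M_+(A)-M_-(A)=\frac{2p\sigma\ell^{d-2}\tau}{1-\tau^2}=\frac\Delta2 .$$

Let $E=\hat A-A$. If row $i$ has no exceptional pair, then $M_\pm(\hat A)\in\Delta\mathbb Z$. Therefore $|M_+(E)-M_-(E)|\ge\Delta/2$, while $|M_\pm(E)|\lesssim\Delta$.

Choose $f=-\nabla\cdot\nabla w$, with $w$ smooth, periodic, and equal to $x_1$ on a fixed subcube. Let $Iw$ be the nodal interpolant. For small $u$, a fixed fraction of all nodes satisfies
$$|(E\,Iw)_i|=p^{-1}|h_+M_+(E)-h_-M_-(E)|\ge\frac{\ell\Delta}{4p}\gtrsim uh^{d-1}.$$
Let $\|\cdot\|_*$ be the norm dual to $\|\nabla\cdot\|$ on $V_h$. Testing $E\,Iw$ with itself gives $\|E\,Iw\|_*\gtrsim h^{1-d/2}|E\,Iw|\gtrsim u$. By (3.2), $\|E(w_h-Iw)\|_*\lesssim uh^p$. Since $\hat A(\hat w_h-w_h)=-Ew_h$, we obtain $\|\nabla(\hat w_h-w_h)\|\gtrsim u$ for small $h$.

The other cases follow from the inverse inequality $\|\nabla v\|\lesssim h^{-1}\|v\|\lesssim h^{-k}\|v\|_{H^{1-k}}$ on $V_h$, for $k\ge1$. Its second part is obtained by testing $v$ against $v$ times a smooth bump on each cell. ∎

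## 5 Randomized rounding for rough coefficients

In this section $\Omega\subset\mathbb R^d$ is a bounded Lipschitz polytope with homogeneous Dirichlet conditions. The coefficient $z$ is measurable and bounded above and below by positive constants. Formula (3.1) remains valid if pairs may contain one boundary node, at which $v$ is zero.

Let $\theta_e$ be the fractional part of $\omega_e/\Delta$. We assume that $u\le1$ and
$$\Delta\sum_{e:\,\theta_e\ne0}\boldsymbol b_e\boldsymbol b_e^T\preceq\tfrac12A. \tag{5.1}$$
This holds for all $u$ below a threshold independent of $h$.

**Example 5.1.** Take $p=1$, a uniform Kuhn mesh of spacing $\ell$ in three dimensions, and $\frac18\le z\le1$. The nonzero weights lie in $[\ell/8,\ell]$, and there are six per node. Let $\Delta$ be the power of two in $(\ell/32,\ell/16]$. Then (5.1) holds, and all rounded entries are $\Delta$ times an integer of modulus at most $192$. They therefore fit the 8-bit significand of bf16 for every $\ell$.

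**Algorithm 2. Unbiased rounding.** Start from $B=A$. For each pair $e$ in a fixed order:

1. Compute $\varrho=\Delta\,\boldsymbol b_e^TB^{-1}\boldsymbol b_e$.
2. Round $\omega_e$ up to $\Delta\mathbb Z$ with probability $\theta_e+\theta_e(1-\theta_e)\varrho$, and down otherwise. Update $B$.

Ordinary stochastic rounding omits the term in $\varrho$. The identity that makes the inverse unbiased is known from determinantal averaging [13] and graph reduction [7]. The new point here is convergence under mesh refinement.

**Theorem 5.1.** *Under (5.1), Algorithm 2 gives $\mathbb E[\hat A^{-1}]=A^{-1}$. Moreover, there is $\beta>0$, independent of $h$ and $u$, such that*
$$\big(\mathbb E\|\hat w_h-w_h\|^2\big)^{1/2}\lesssim u\,h^\beta\|f\|_{H^{-1}}\qquad\text{for all }f\in H^{-1}(\Omega).$$

*Proof.* All intermediate matrices lie between $A/2$ and $3A/2$. If $\omega_e$ changes by $\xi\Delta$, then $1+\xi\varrho\ge1/3$, and $B^{-1}$ changes by
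$$-\frac{\xi}{1+\xi\varrho}\,\boldsymbol g\boldsymbol g^T,\qquad\boldsymbol g=\sqrt\Delta\,B^{-1}\boldsymbol b_e .$$
The values $\xi=1-\theta_e$ and $\xi=-\theta_e$ have probabilities $\theta_e(1+\xi\varrho)$ and $(1-\theta_e)(1+\xi\varrho)$. The increment therefore has conditional mean zero, and the inverses form a martingale.

So do the intermediate solutions $v$. By Jensen's inequality, $\mathbb E(\boldsymbol b_e^Tv)^2\le\mathbb E(\boldsymbol b_e^T\hat w_h)^2$. Orthogonality of the increments now gives
$$\mathbb E\|\hat w_h-w_h\|^2\le9\sup\|\boldsymbol g\|^2\ \mathbb E\sum_e\Delta(\boldsymbol b_e^T\hat w_h)^2\lesssim u\|f\|_{H^{-1}}^2\sup\|\boldsymbol g\|^2 .$$
It remains to prove $\|\boldsymbol g\|^2\lesssim uh^{2\beta}$, for which we use hole filling [23].

Extend $\boldsymbol g$ by zero, centre the cubes at $e$, and set $Y(r)=\|\nabla\boldsymbol g\|^2_{\Omega\setminus Q_r}\lesssim u$. Let $r$ exceed a large multiple of $h$. If $Q_{3r}\subset\Omega$, let $\bar g$ be the mean of $\boldsymbol g$ on $Q_{2r}\setminus Q_r$. Otherwise set $\bar g=0$. The Poincaré and Friedrichs inequalities give, for some $M\ge4$ depending on $\Omega$,
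$$\|\boldsymbol g-\bar g\|_{Q_{2r}\setminus Q_r}\lesssim r\|\nabla\boldsymbol g\|_{Q_{Mr}\setminus Q_r}.$$

The function $\tilde g=J(\boldsymbol g-\zeta_r(\boldsymbol g-\bar g))\in V_h$ is constant near $e$ and equals $\boldsymbol g$ outside $Q_{3r}$. Thus $\boldsymbol g^TB\tilde g=0$, and
$$Y(Mr)\lesssim\tilde g^TB\tilde g=(\tilde g-\boldsymbol g)^TB\tilde g\lesssim Y(r/2)-Y(Mr).$$
The last step holds because only pairs in $Q_{3r}\setminus Q_{r/2}$ contribute. Iteration yields $Y(r)\lesssim u(h/r)^{2\beta}$ for some $\beta\in(0,1/3)$. By the Sobolev inequality and Hölder's inequality on dyadic annuli,
$$\|\boldsymbol g\|\lesssim\|\nabla\boldsymbol g\|_{L^{3/2}}\lesssim\sum_{r=2^ih\lesssim1}r^{d/6}\sqrt u\,(h/r)^\beta\lesssim\sqrt u\,h^\beta .\qquad∎$$

**Remark 5.1.** If all weights are nonnegative, as in Example 5.1, no linear solves are needed. The factors $1+\xi\varrho$ are ratios of determinants, so Algorithm 2 samples from ordinary stochastic rounding reweighted by $\det\hat A/\det A$. By the matrix-tree theorem, the following procedure has the same law.

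Merge the boundary nodes and draw a spanning tree with probability proportional to the product of its weights. Then round the weights independently: upwards with probability $\theta_e$ off the tree, and with probability $\theta_e\omega_e^+/\omega_e$ on it, where $\omega_e^+$ is $\omega_e$ rounded up.

Wilson's algorithm [24] draws the tree in $\sum_iA_{ii}(A^{-1})_{ii}$ expected steps. For $N$ unknowns, the discrete Sobolev inequalities bound this by $O(N)$ if $d=3$ and by $O(N\log N)$ if $d=2$.

## 6 Conclusions

The precision in which a stiffness matrix is stored need not grow under mesh refinement. For smooth periodic problems, a fixed number of bits per entry and $O(\log(1/h))$ further bits in total suffice for order $2p-\varepsilon$ in smooth functionals, on any quasi-uniform simplicial mesh and for all smooth loads at once. The rounding error rates in $H^1,L^2,\dots,H^{1-2p}$ are optimal up to $\varepsilon$ among roundings in the sense of Definition 3.1. With boundaries and rough coefficients, a randomized rounding still converges in $L^2$ and has no bias.

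Several questions remain open. The high-order theory should be extended to curved boundaries and graded meshes. We do not know whether the exceptional entries can be removed when $2p>d$. Practical use of Algorithm 1 would also require a local implementation and a realistic value of $u_0$.

## Appendix A. Weighted estimates for the Ritz projection

We use the scaled variables of Section 4 and fix a large dyadic constant $D_0$. The first lemma is a pollution estimate in the style of [19].

**Lemma A.1.** *Let $D_0\le D\le\Lambda/4$, and let $\psi\in H^1$ be constant on $Q_D$. Then*
$$\|\nabla\mathcal R\psi\|_{Q_{D/2}}\lesssim D^{-p}\|\nabla\psi\|. \tag{A.1}$$
*Moreover, $\mathcal R\psi=v^*+\Gamma F'$, where $\nabla v^*$ and $F'$ vanish on $Q_{D/32}$, and*
$$\|\nabla v^*\|\lesssim\|\nabla\psi\|,\qquad\|F'\|\lesssim D^{-p}\|\nabla\psi\| .$$

*Proof.* The function $v=\mathcal R\psi$ is $a$-orthogonal to the FE functions supported in $Q_D$. Write $Q^i=Q_{D/2+iD/(6p)}$, and fix $i\in\{0,3,\dots,3p-3\}$. Let $g=(v-\bar v)\mathbf 1_{Q^{i+1}}$, where $\bar v$ is the mean of $v$ on $Q^{i+1}$. By (2.3), $\|\nabla v\|_{Q^i}\lesssim D^{-1}\|g\|$.

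Let $\varphi$ solve $a(\varphi,\cdot)=(g,\cdot)$. Poincaré's inequality gives $\|\nabla\varphi\|\lesssim D\|g\|$. Periodic $H^2$ regularity then gives $\|\nabla^2\varphi\|\lesssim\|g\|+\Lambda^{-1}\|\nabla\varphi\|\lesssim\|g\|$. Applying (2.2) on cubes of size comparable to $D$ shows that the $L^2$ norm of $\nabla^{p+1}\varphi$ outside $Q^{i+2}$ is $O(D^{1-p}\|g\|)$.

By Galerkin orthogonality and (2.1), used inside and outside $Q^{i+3}$,
$$\|g\|^2=(g,v-\psi)=a(\varphi-J\varphi,v-\psi)\lesssim\big(\|\nabla v\|_{Q^{i+3}}+D^{1-p}\|\nabla\psi\|\big)\|g\| .$$
Hence $\|\nabla v\|_{Q^i}\lesssim D^{-1}\|\nabla v\|_{Q^{i+3}}+D^{-p}\|\nabla\psi\|$. Applying this $p$ times proves (A.1).

Now let $\bar v$ be the mean of $v$ on $Q_{D/4}$, and set $\tilde v=J(\zeta_{D/8}(v-\bar v))$ and $v^*=v-\tilde v$. Then $\tilde v=v-\bar v$ on $Q_{D/10}$, and (A.1) gives $\|\nabla\tilde v\|\lesssim D^{-p}\|\nabla\psi\|$. This proves the claims about $v^*$.

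For $v'\in V_h$, let $\bar v'$ be its mean on the annulus $Q_{D/16}\setminus Q_{D/32}$. The function $J(\zeta_{D/32}(v'-\bar v'))$ is supported in $Q_{D/10}$, so it is $a$-orthogonal to $\tilde v$. By Poincaré's inequality on the annulus,
$$|a(\tilde v,v')|=\big|a\big(\tilde v,J((1-\zeta_{D/32})(v'-\bar v'))\big)\big|\lesssim\|\nabla\tilde v\|\,\|\nabla v'\|_{\Omega\setminus Q_{D/32}} .$$
Riesz representation gives a field $F'$ that vanishes on $Q_{D/32}$, with $\tilde v=\Gamma F'$ and $\|F'\|\lesssim\|\nabla\tilde v\|$. ∎

*Proof of Lemma 4.1.* All sums below run over dyadic $D$.

*Step 1: the continuous problem.* Let $[F]_r\le1$, and let $\varphi$ solve $a(\varphi,\cdot)=(F,\nabla\cdot)$ on $H^1$. We show that
$$[\nabla(\varphi-\chi\pi)]_r\lesssim1\qquad\text{for some }\pi\in\mathbb P_k. \tag{A.2}$$
The part $F\mathbf 1_{Q_1}$ is covered by the energy estimate. For $1\le D<\Lambda/2$, let $\varphi_D$ be the solution with field $F\mathbf 1_{Q_{2D}\setminus Q_D}$. Then $\|\nabla\varphi_D\|\lesssim D^{r+d/2}$, and (2.2) gives $|\nabla^j\varphi_D|\lesssim D^{r+1-j}$ on $Q_{D/2}$.

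Let $\pi_D\in\mathbb P_k$ be the Taylor polynomial of $\varphi_D$ without its constant term. Then
$$N_{D'}(\nabla(\varphi_D-\chi\pi_D))\lesssim\begin{cases}D^r(D'/D)^k,&D'\le D/4,\\[2pt] D^r(D/D')^{d/2}+D^r(D'/D)^{k-1},&D'>D/4,\end{cases}$$
where the last term is absent if $k=0$. We have $-d/2<r<k$, and $r>k-1$ if $k\ge1$. The sum over $D$ is therefore $O(D'^{\,r})$. This gives (A.2) with $\pi=\sum_D\pi_D$.

*Step 2: splitting the Ritz projection.* Let $[\nabla\psi]_r\le1$. Set $\psi^D=\zeta_D(\psi-\bar\psi_D)$, where $\bar\psi_D$ is the mean of $\psi$ on $Q_{2D}$. Let $D_*$ be the largest dyadic number not exceeding $\Lambda/4$. Then
$$\psi=\psi^{D_0}+\sum_{D_0\le D<D_*}(\psi^{2D}-\psi^D)+(\psi-\psi^{D_*}).$$
The first term has gradient of norm $O(1)$. The term at scale $D$, including $D=D_*$, is constant on $Q_D$ and has gradient of norm $O(D^{r+d/2})$.

Apply Lemma A.1 to each of the latter terms. On $Q_{D'}$, only the scales $D<32D'$ contribute to the resulting fields. Summing, and including $\mathcal R\psi^{D_0}$ in $v^*$, we get
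$$\mathcal R\psi=v^*+\Gamma F',\qquad[\nabla v^*]_r\lesssim1,\qquad\|F'\|_{Q_{D'}}\lesssim\sum_{D_0\le D<32D'}D^{r-p+d/2}. \tag{A.3}$$

*Step 3: induction on $r$ in steps of $p$.* If $r-p<-d/2$, then (A.3) gives $\|F'\|\lesssim1$, and so $[\nabla\Gamma F']_r\lesssim1$. Equality $r-p=-d/2$ is excluded because $2r\notin\mathbb Z$. If $r-p>-d/2$, then (A.3) gives $[F']_{r-p}\lesssim1$, and we apply part (a) with exponent $r-p$. In both cases,
$$[\nabla(\mathcal R\psi-\Phi\pi')]_r\lesssim1\qquad\text{for some }\pi'\in\mathbb P_{\max(0,\lceil r-p\rceil)}. \tag{A.4}$$

If $r<p$, then $\pi'=0$, which proves (b). For (a), write $\Gamma F=\mathcal R\varphi=\Phi\pi+\mathcal R(\varphi-\chi\pi)$ with $\pi$ from (A.2), and apply (A.4) to $\psi=\varphi-\chi\pi$. ∎
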